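\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbL}{\mathbb L}
\newcommand{\bbX}{\mathbb X}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\bff}{\mathbf f}
\newcommand{\bphi}{\boldsymbol\varphi}
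\newcommand{\bpsi}{\boldsymbol\Psi}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Convergence and divergence of the spectral decomposition\\ for spiking neurons with refractoriness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population density of integrate-and-fire neurons is commonly expanded in the modes of a non-self-adjoint Fokker--Planck operator. We determine when this expansion is valid in the presence of an absolute refractory period $\tau_0>0$. The input is stationary and the leakage is any continuous function. The membrane potential either has a reflecting lower barrier, or ranges over a half-line, in which case we assume a confinement condition and a weighted bound on the tail of the density.
We show that, up to finitely many eigenvalues, the spectrum consists of simple eigenvalues on an oscillatory branch, for which we give asymptotics with error $o(1)$, and on a real branch, absent when the barrier is at the reset potential. The root functions are complete, but they are never a basis.
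The expansion of the density converges in operator norm at every time $t>\tau_0$. It diverges for generic initial data when $t<\tau_0$, however the modes are ordered and grouped, and at $t=\tau_0$ when they are ordered by decay rate. The expansion of the firing rate converges for all $t>0$, and the initial density is recovered in $L^1$ by Abel--Lidskii summation of any order in $(1/2,1)$.
The semigroup is not analytic: for $t>\tau_0$ it is exactly of Gevrey class $2$.
\end{abstract}

\section{Introduction}

In the diffusion approximation, a large homogeneous population of integrate-and-fire neurons is described by the density $p_t(v)$ of its membrane potentials \cite{KMS,BH,MDG}. If the input current has infinitesimal moments $\mu$ and $D>0$, and $A$ denotes the leakage, this density obeys the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_tp_t=\cL p_t=-\partial_v\cS p_t,\qquad \cS p=(A+\mu)p-D\partial_vp,\qquad v\in(\alpha,H)\cup(H,\theta).
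\end{equation}
A neuron fires on reaching the threshold $\theta$, so the firing rate is $\nu(t)=\cS p_t(\theta)$. It then stays silent for a time $\tau_0$ and restarts from the reset potential $H$. Accordingly, $p_t$ is continuous at $H$ and
\begin{equation}\label{eq:BC}
p_t(\theta)=0,\qquad \cS p_t(H^+)-\cS p_t(H^-)=\nu(t-\tau_0),\qquad \cS p_t(\alpha)=0 .
\end{equation}
The lower end $\alpha$ is either a reflecting barrier or $-\infty$. The second choice is the usual one for the leaky integrate-and-fire (LIF) neuron, $A(v)=-v$.

\subsection{Modal expansions and their validity}

Many reduced models of population activity start by expanding $p_t$ in the eigenfunctions of the evolution operator \cite{KMS,MDG,ALBO,PGS,VM}. Falorsi, Vinci and Mattia \cite{FVM} gave this operator a rigorous definition for $\tau_0>0$ and finite $\alpha$, by adding the density of refractory neurons to the state. Their spectral theorem \cite[Theorem~3.3]{FVM} says that the spectrum is discrete, that it is the zero set of an explicit characteristic function, and that the eigenvalues are geometrically simple. They also proved that the operator generates a contraction semigroup on $L^1$. They left two questions open: the completeness of the root functions, for which they proposed Birkhoff or Stone regularity \cite{MM} as a tool, and the regularity of the semigroup, in particular its analyticity.

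The closest further work is the thesis of Falorsi \cite{Fal}. According to its abstract, on which we rely here, it proves Birkhoff regularity, and thereby completeness, for Fokker--Planck operators with fire-and-reset conditions. We therefore claim no priority for completeness on a bounded interval as such. We shall see, however, that the polynomial resolvent bounds furnished by that method do not exist once $\tau_0>0$. For diffusions that jump instantaneously from the boundary of a bounded domain, completeness and basis properties were studied in \cite{KK,KLPT}, and multiplicities in \cite{YS}. Modal series that converge only after a waiting time are familiar from delay equations \cite{BC,VL} and from the non-self-adjoint harmonic oscillator \cite{DK}.

Completeness does not say whether the expansion converges. In this work we settle that question for $\tau_0>0$ and stationary input. In Section~\ref{sec:operator} we set up the operator for finite $\alpha$ and also, in a weighted space and under the confinement condition \eqref{eq:conf}, for $\alpha=-\infty$. In Section~\ref{sec:spectrum} we strengthen \cite[Theorem~3.3]{FVM}: we locate all the large eigenvalues, show that they are algebraically simple, estimate their spectral projections and prove completeness. In Section~\ref{sec:expansion} we show that $\tau_0$ is the exact critical time for the expansion of the density (Theorem~\ref{thm:expansion}). We then give a summation method that works at time zero, answer the analyticity question in the negative, and justify the expansion of the firing rate. The more technical proofs are in the appendices.

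\section{State space and evolution operator}\label{sec:operator}

Throughout, $-\infty\le\alpha\le H<\theta$ with $H,\theta$ finite, the function $A$ is real and continuous on $[\alpha,\theta]\cap\mathbb R$, and $\mu\in\mathbb R$ and $D>0$ are fixed. We take $\tau_0>0$ unless the contrary is stated. Positive constants $c,C$ may depend on these data, and $x\asymp y$ means $cy\le x\le Cy$. Put
\[
b=A+\mu,\qquad w(v)=\exp\Big(\frac1D\int_H^vb\Big),\qquad \cL^*h=Dh''+bh' .
\]
Then $\cS(wh)=-Dwh'$ and $\cL(wh)=w\cL^*h$. If $\alpha=-\infty$, we always assume the confinement condition
\begin{equation}\label{eq:conf}
\lim_{v\to-\infty}\ \int_{-\infty}^vw\ \int_v^\theta\frac1w=0 .
\end{equation}
It holds whenever $A(v)\to+\infty$ as $v\to-\infty$, and so for LIF neurons. Indeed, for very negative $v$ we then have $\int_{-\infty}^vw\le Dw(v)/\inf_{u\le v}b(u)$, while $w(v)\int_v^\theta w^{-1}$ stays bounded.

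\subsection{Definition of the operator}

As in \cite{FVM}, a state is a pair $\bp=(p,p^r)$, where $p^r(\tau)$ is the density of the neurons that fired a time $\tau\in(0,\tau_0)$ ago. We write $\bbL^\pp=L^\pp(\alpha,\theta)\times L^\pp(0,\tau_0)$ and $\langle\bff,\bp\rangle=\int fp+\int f^rp^r$.

\begin{definition}
The evolution operator on $\bbL^1$ is $\cT\bp=(\cL p,-\partial_\tau p^r)$. Its domain $\bbD$ consists of the $\bp\in\bbL^1$ such that $p$ is locally absolutely continuous on $(\alpha,\theta]$, $\cS p$ is absolutely continuous with integrable derivative on $(\alpha,H)$ and on $(H,\theta)$, $p^r\in W^{1,1}(0,\tau_0)$, and
\[
\cS p(\alpha^+)=0,\qquad p(\theta)=0,\qquad \cS p(H^+)-\cS p(H^-)=p^r(\tau_0),\qquad \cS p(\theta)=p^r(0).
\]
If $\alpha=H$, the first condition is replaced by the convention $\cS p(H^-)=0$. The firing rate of $\bp\in\bbD$ is $N\bp=p^r(0)$.
\end{definition}

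For finite $\alpha$ and Lipschitz $A$ this is the domain used in \cite{FVM}. Stating it in terms of the flux avoids differentiating $A$.

Let $v_*=\alpha$ if $\alpha$ is finite, and $v_*=H-1$ otherwise. The spectral analysis takes place in the Banach space $\bbX\subset\bbL^1$ with norm
\[
\|\bp\|_\bbX=\|\bp\|_{\bbL^1}+\Big(\int_\alpha^{v_*}\frac{|p|^2}{w}\Big)^{1/2}.
\]
Thus \emph{$\bbX=\bbL^1$ for finite $\alpha$}. We write $L^2_w=L^2((\alpha,\theta),w\,dv)$, and note that $1\in L^2_w$. The dual $\bbX^*$ consists of the pairs $\bff$ with $f\in L^2_w$, $f$ bounded on $(v_*,\theta)$, and $f^r$ bounded.

The spectrum $\sigma(\cT)$, the resolvent $\cR(s)=(s-\cT)^{-1}$ and the domains of the powers of $\cT$ refer to the part of $\cT$ in $\bbX$. Its domain $\bbD_\bbX=\{\bp\in\bbD\cap\bbX:\cT\bp\in\bbX\}$ contains
\[
\bbD_0=\{(wh,g^r):\ h\in C_c^\infty((\alpha,\theta)\setminus\{H\}),\ g^r\in C_c^\infty(0,\tau_0)\},
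\]
which is dense in $\bbX$ and in $\bbL^\pp$ for $\pp<\infty$. Operator norms without a subscript are those of $\mathfrak L(\bbX)$, the bounded operators on $\bbX$.

\subsection{Fundamental solutions and resolvent}

The diffusion that is absorbed at $\theta$ and never reinjected has the Green operator
\[
\cK f(v)=\int_v^\theta\frac{1}{Dw(u)}\Big(\int_\alpha^ufw\Big)du,\qquad \cL^*\cK f=-f .
\]
It is compact, self-adjoint, positive and injective on $L^2_w$. Compactness is clear for finite $\alpha$. For $\alpha=-\infty$ and integrable $w$, the Kac--Krein criterion \cite{KacK} states that $\cK$ is compact if and only if \eqref{eq:conf} holds. Also, $\cK$ is bounded from $L^2_w$ to $C^1[v_*,\theta]$.

We call $h$ \emph{admissible} if $h$ and $\cL^*h$ belong to $L^2_w$ near $\alpha$, and $wh'\to0$ at $\alpha$.

\begin{lemma}\label{lem:psi}
For each $s\in\mathbb C$, the admissible solutions of $\cL^*h=sh$ are the multiples of one nonzero function $\psi(\cdot,s)$. It can be chosen real for real $s$, and entire in $s$ with values in $L^2_w$ and in $C^1[v_*,\theta]$. For $s\notin(-\infty,0)$ we have $\psi(\theta,s)\ne0$ and $\psi(\cdot,s)/\psi(\theta,s)=(1+s\cK)^{-1}1$. Moreover
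\begin{equation}\label{eq:energy}
(Dw\psi')(v)=s\int_\alpha^v\psi w,\qquad (Dw\psi'\overline\psi)(v)=\int_\alpha^v\big(D|\psi'|^2+s|\psi|^2\big)w .
\end{equation}
\end{lemma}

For finite $\alpha$, $\psi$ is the function $\psi_1$ of \cite{FVM} up to a zero-free factor. Let $\chi(\cdot,s)$ solve $\cL^*\chi=s\chi$ with $\chi(\theta)=0$ and $-Dw(\theta)\chi'(\theta)=1$. The Wronskian identity reads
\begin{equation}\label{eq:wronskian}
Dw(\psi'\chi-\psi\chi')\equiv\psi(\theta,s).
\end{equation}
We define
\begin{gather*}
\Delta(s)=\psi(\theta,s)-e^{-s\tau_0}\psi(H,s),\qquad \rho(s)=\frac{\psi(H,s)}{\psi(\theta,s)},\\
G_s(v,u)=\frac{w(v)\,\psi(v\wedge u,s)\,\chi(v\vee u,s)}{\psi(\theta,s)},\qquad G_sg=\int_\alpha^\theta G_s(\cdot,u)g(u)\,du .
\end{gather*}
Here $\Delta$ is the characteristic function of \cite{FVM}, and $\rho$ is the Laplace transform of the passage time from reset to threshold (see \cite{PGS,VM}).

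\begin{proposition}\label{prop:resolvent}
The operator $\cT$ generates a strongly continuous semigroup $\cF(t)$ of positive, mass-preserving contractions on $\bbL^1$. Its part in $\bbX$ has compact resolvent. For $s\notin(-\infty,0]$ we have
\begin{equation}\label{eq:GK}
G_s(wh)=w\,\cK(1+s\cK)^{-1}h,\qquad h\in L^2_w .
\end{equation}
If also $\Delta(s)\neq0$ and $\bg\in\bbX$, a solution $\bp\in\bbD_\bbX$ of $(s-\cT)\bp=\bg$ is given by
\begin{equation}\label{eq:resolvent}
\begin{split}
p^r(\tau)&=\frac{1}{1-e^{-s\tau_0}\rho(s)}\bigg[e^{-s\tau}\int_\alpha^\theta\frac{\psi(u,s)}{\psi(\theta,s)}g(u)\,du+\int_0^\tau e^{-s(\tau-z)}g^r(z)\,dz\\
&\hspace{11em}+\rho(s)\int_\tau^{\tau_0}e^{-s(\tau_0+\tau-z)}g^r(z)\,dz\bigg],\\
p&=G_sg+p^r(\tau_0)\,G_s(\cdot,H).
\end{split}
\end{equation}
\end{proposition}

For finite $\alpha$, the generation statement is in \cite[Section~3.4]{FVM}. Lemma~\ref{lem:psi} and Proposition~\ref{prop:resolvent} are proved in Appendix~\ref{app:fund}.

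\section{Spectrum of the evolution operator}\label{sec:spectrum}

Let $P_\lambda$ be the Riesz projection of $\lambda\in\sigma(\cT)$. The elements of its range are the \emph{root functions}. We first check that the characteristic equation of \cite{FVM} remains valid on the half-line. Put $\bpsi(s)=(\psi(\cdot,s),\,\psi(\theta,s)e^{s\tau})$, a nonzero element of $\bbX^*$.

\begin{proposition}\label{prop:char}
The spectrum $\sigma(\cT)$ is the zero set of $\Delta$. Each eigenspace is spanned by one function $\bphi_\lambda$ with $N\bphi_\lambda=1$, and the algebraic multiplicity of $\lambda$ is its order as a zero of $\Delta$. If $\lambda$ is simple, then $P_\lambda\bp=\bphi_\lambda\langle\bpsi(\lambda),\bp\rangle/\Delta'(\lambda)$.
\end{proposition}

\begin{proof}
Integrating by parts, with no contribution from $\alpha$ (see Appendix~\ref{app:fund}), we get
\begin{equation}\label{eq:green}
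\langle\bpsi(s),(s-\cT)\bp\rangle=e^{s\tau_0}\Delta(s)\,p^r(\tau_0),\qquad \bp\in\bbD_\bbX .
\end{equation}
If $\Delta(\lambda)=0$, then $\lambda-\cT$ is not onto, so $\lambda\in\sigma(\cT)$.

Conversely, let $\cT\bp=\lambda\bp$. If $N\bp=0$, then $p^r=0$, and $p$ has zero Cauchy data at $\theta$ and no flux jump at $H$, so $\bp=0$. Hence each eigenspace is spanned by some $\bphi_\lambda$ with refractory component $e^{-\lambda\tau}$. Inserting it in \eqref{eq:green} gives $\Delta(\lambda)=0$ and $\langle\bpsi(\lambda),\bphi_\lambda\rangle=\Delta'(\lambda)$. The formula for $P_\lambda$ follows, since $\bpsi(\lambda)$ annihilates the range of $\lambda-\cT$.

As there is one Jordan block, the algebraic multiplicity is the order of the pole of $\cR$. The leading Laurent coefficient of $\cR$ has range $\mathbb C\bphi_\lambda$, on which $p^r(\tau_0)$ does not vanish. So this order is also that of the pole of the functional $\bg\mapsto(\cR(s)\bg)^r(\tau_0)$, which is $e^{-s\tau_0}\bpsi(s)/\Delta(s)$ by \eqref{eq:green}.
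\end{proof}

The large eigenvalues are governed by the two constants
\[
\ell=\frac{\theta-H}{\sqrt D},\qquad B=\frac1{2D}\int_H^\theta(A+\mu)\,dv+\begin{cases}0,&\alpha<H,\\ \log2,&\alpha=H.\end{cases}
\]
Write $k=\sqrt{s/D}$ with $\re k\ge0$, and $\Sigma=\{s:|\arg s|\le7\pi/8\}$. The following estimates are proved in Appendix~\ref{app:fund}.

\begin{lemma}\label{lem:asym}
Let $|s|$ be large and $u,v\in[v_*,\theta]$.
\begin{enumerate}
\item[(a)] Every solution of $\cL^*h=sh$ satisfies $|h(v)|+|h'(v)/k|\le Ce^{|v-u|\re k}(|h(u)|+|h'(u)/k|)$. In particular $|k\chi(v)|+|\chi'(v)|\le Ce^{(\theta-v)\re k}$.
\item[(b)] For $s\in\Sigma$,
\[
|\psi(v)|+|\psi'(v)/k|\le C|\psi(\theta)|e^{-(\theta-v)\re k},\qquad \Big(\int_\alpha^{v_*}|\psi|^2w\Big)^{1/2}\le C|\psi(\theta)|e^{-(\theta-v_*)\re k}.
\]
\item[(c)] As $s\to\infty$ in $\Sigma$, both $\psi(v)/\psi(\theta)$ and $\psi'(v)/(k\psi(\theta))$ equal $\sqrt{w(\theta)/w(v)}\,e^{-k(\theta-v)}(1+o(1))$, uniformly on compact subsets of $(v_*,\theta]$. Moreover $\rho(s)=e^{B-\ell\sqrt s}(1+o(1))$.
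\end{enumerate}
\end{lemma}

If $\alpha<H$, let $0>\xi^0_1>\xi^0_2>\cdots$ be the zeros of $\psi(H,\cdot)$. They are the eigenvalues of the self-adjoint problem on $(\alpha,H)$ with absorption at $H$, and they tend to $-\infty$.

\begin{theorem}\label{thm:spectrum}
Let $\tau_0>0$. Up to finitely many points, $\sigma(\cT)$ consists of the following algebraically simple eigenvalues.
\begin{enumerate}
\item An oscillatory branch $\lambda_n$, $|n|\ge n_0$, with $\lambda_{-n}=\overline{\lambda_n}$, with $\re\lambda_n$ strictly decreasing in $|n|$, and with
\begin{equation}\label{eq:lambda}
\lambda_n=\frac{2\pi in}{\tau_0}-(1+i)\frac{\ell}{\tau_0}\sqrt{\frac{\pi n}{\tau_0}}+\frac B{\tau_0}+\frac{\ell^2}{2\tau_0^2}+o(1),\qquad n\to+\infty .
\end{equation}
\item If $\alpha<H$, a real branch $\xi_j$, $j\ge j_0$, with $\xi_j=\xi_j^0+O\big(|\xi_j^0|^{3/2}e^{-\tau_0|\xi_j^0|}\big)$.
\end{enumerate}
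In particular, only finitely many eigenvalues are defective.
\end{theorem}

\begin{proof}
We may take $|s|$ large throughout.

\emph{The sector $|\arg s|\le3\pi/4$.} By Lemma~\ref{lem:asym}(c),
\[
\frac{\Delta(s)}{\psi(\theta,s)}=1-e^{-\Theta(s)},\qquad \Theta(s)=\tau_0s+\ell\sqrt s-B+o(1),
\]
with $\Theta$ holomorphic for large $s\in\Sigma$. Cauchy's estimate gives, in the smaller sector,
\begin{equation}\label{eq:Theta}
\Theta'(s)=\tau_0+\frac{\ell}{2\sqrt s}+o(|s|^{-1}).
\end{equation}
For real $n$, let $U_n$ be the disc with centre $2\pi in/\tau_0$ and radius $\pi|n|/\tau_0$. Every large $s$ in the sector with $|\Theta(s)-2\pi in|\le1$ lies in $U_n$. By Rouch\'e's theorem, for large $|n|$ the equation $\Theta(s)=2\pi in$ has exactly one root $\lambda_n$ in $U_n$, and it is simple. The eigenvalues correspond to integer $n$.

Solving the quadratic equation for $\sqrt{\lambda_n}$ gives $\sqrt{\lambda_n}=\sqrt{2\pi in/\tau_0}-\ell/(2\tau_0)+o(1)$. Substituting this in $\tau_0\lambda_n=2\pi in+B-\ell\sqrt{\lambda_n}+o(1)$ yields \eqref{eq:lambda}. For large $n>0$ we have $\im\Theta'(\lambda_n)<0$ by \eqref{eq:Theta}, so $d\lambda_n/dn=2\pi i/\Theta'(\lambda_n)$ has negative real part.

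\emph{The sector $|\im s|\le-\re s$.} Put $J(s)=(Dw\psi')(H,s)$ and $\zeta(s)=-(Dw\chi')(H,s)$. By \eqref{eq:wronskian}, $\psi(\theta)=J\chi(H)+\zeta\psi(H)$. Therefore
\begin{equation}\label{eq:factor}
-e^{s\tau_0}\Delta=(1-e^{s\tau_0}\zeta)\big(\psi(H)-\varepsilon J\big),\qquad \varepsilon(s):=\frac{e^{s\tau_0}\chi(H,s)}{1-e^{s\tau_0}\zeta(s)} .
\end{equation}
By Lemma~\ref{lem:asym}(a) and Cauchy's estimate, $e^{s\tau_0}\zeta$, $\varepsilon$ and $\varepsilon'$ are $O(e^{-c|s|})$ in this sector. On the real axis $\varepsilon$ is real and $O(|s|^{-1/2}e^{-\tau_0|s|})$. If $\alpha=H$, then $J=0$ and $\psi(H)\ne0$, so the sector contains no large eigenvalue.

Let $\alpha<H$. Put $W=\int_\alpha^Hw$, and consider the Weyl function $\mathfrak m(s)=\psi(H,s)/J(s)$. By \eqref{eq:energy},
\[
|J|^2\le W|s|^2\int_\alpha^H|\psi|^2w,\qquad \im\big(J\,\overline{\psi(H)}\big)=\im s\int_\alpha^H|\psi|^2w .
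\]
For nonreal $s$ it follows that $J\ne0$ and $\im\mathfrak m/\im s\le-1/(W|s|^2)$. Integrating $\varepsilon'$ along a vertical segment gives $|\im\varepsilon|\le Ce^{-c|s|}|\im s|$. Hence
\begin{equation}\label{eq:herglotz}
\frac{\im(\mathfrak m-\varepsilon)(s)}{\im s}\le-\frac1{2W|s|^2}.
\end{equation}
So all large eigenvalues in the sector are real. Since $J$ and $\psi(H)$ have no common zero, they are exactly the zeros of $\mathfrak m-\varepsilon$.

Letting $\im s\to0$, we find $\mathfrak m'(x)<0$ and $(\mathfrak m-\varepsilon)'(x)\le-1/(2Wx^2)$ at large negative $x$ other than poles. In particular the zeros $\xi_j^0$ of $\mathfrak m$ are separated by poles. Between two consecutive poles, both functions decrease from $+\infty$ to $-\infty$. Each such interval thus contains one $\xi_j^0$ and one zero $\xi_j$ of $\mathfrak m-\varepsilon$, which is simple. Integrating the bound on the derivative between these two points gives $|1/\xi_j-1/\xi_j^0|\le2W|\varepsilon(\xi_j^0)|$, and the stated estimate follows.
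\end{proof}

\begin{remark}
Two families of eigenvalues are also seen numerically at the top of the spectrum \cite{ALBO,FVM}. Asymptotically, the real family describes relaxation below the reset potential, while \eqref{eq:lambda} depends on the leakage only through its integral between reset and threshold. The last assertion of the theorem needs $\tau_0>0$. For $\tau_0=0$, $b=0$ and $\alpha=H$, the characteristic function is $\cosh(\ell\sqrt s)-1$, and all its nonzero roots are double.
\end{remark}

\subsection{Spectral projections}

We write $\bphi_n=\bphi_{\lambda_n}$ and $\bpsi_n=\bpsi(\lambda_n)/\psi(\theta,\lambda_n)$. By Proposition~\ref{prop:char} and \eqref{eq:Theta},
\begin{equation}\label{eq:Pn}
P_{\lambda_n}\bp=c_n\bphi_n\langle\bpsi_n,\bp\rangle,\qquad c_n=\frac1{\Theta'(\lambda_n)}\to\frac1{\tau_0}.
\end{equation}
The refractory components of $\bphi_n$ and $\bpsi_n$ are $e^{-\lambda_n\tau}$ and $e^{\lambda_n\tau}$. They concentrate at opposite ends of $(0,\tau_0)$, and this makes the projections large.

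\begin{proposition}\label{prop:proj}
Let $\tau_0>0$.
\begin{enumerate}
\item On the oscillatory branch,
\[
\|P_{\lambda_n}\|\asymp\|\bphi_n\|_\bbX\asymp|n|^{-1/2}e^{\tau_0|\re\lambda_n|}\asymp|n|^{-1/2}\exp\big(\ell\sqrt{\pi|n|/\tau_0}\big),
\]
and $|NP_{\lambda_n}\bg|\le C\|\bg\|_\bbX$. If $\bg\in\bbX$ is of class $L^\pp$ on $(v_*,\theta)$ and on $(0,\tau_0)$, with $\pp>1$ and $1/\pp+1/\qq=1$, then $NP_{\lambda_n}\bg=O(|n|^{-1/(2\qq)})$.
\item On the real branch, for all finitely supported sequences $(x_j)$ and all $\bg\in\bbX$,
\begin{equation}\label{eq:real}
\Big\|\sum_jx_jP_{\xi_j}\Big\|\le C\sup_j\xi_j^2|x_j|,\qquad \sum_j|NP_{\xi_j}\bg|\le C\|\bg\|_\bbX .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
At $s=\lambda_n$ we have $\re k\asymp|k|\asymp|\re\lambda_n|\asymp|n|^{1/2}$. Put $E_n=e^{\tau_0|\re\lambda_n|}$. The eigenfunction is
\[
\bphi_n=\big(e^{-\lambda_n\tau_0}G_{\lambda_n}(\cdot,H),\ e^{-\lambda_n\tau}\big).
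\]
Its second component has $L^1$ norm $\asymp|n|^{-1/2}E_n$. By Lemma~\ref{lem:asym}(a,b), $|G_{\lambda_n}(v,H)|\le C|k|^{-1}e^{-|v-H|\re k}$ on $[v_*,\theta]$, and the part of $G_{\lambda_n}(\cdot,H)$ on $(\alpha,v_*)$ has norm $O(e^{-\re k})$. So the first component has norm $O(E_n/|n|)$.

By Lemma~\ref{lem:asym}(b), $\|\bpsi_n\|_{\bbX^*}\asymp1$. The $L^\qq$ norms of $\bpsi_n$ on $(v_*,\theta)$ and $(0,\tau_0)$ are $O(|n|^{-1/(2\qq)})$, and its $L^2_w$ norm on $(\alpha,v_*)$ is $O(e^{-c\sqrt{|n|}})$. Part 1 now follows from \eqref{eq:Pn} and \eqref{eq:lambda}. Part 2 is proved in Appendix~\ref{app:real}.
\end{proof}

\subsection{Completeness of the root functions}

We use the classical Phragm\'en--Lindel\"of scheme that goes back to Keldysh (see \cite[Chapter~V]{GK}). The point specific to our problem is that the factor $e^{-s\tau_0}$ cancels in \eqref{eq:resolvent}, leaving growth of order $1/2$ only.

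\begin{theorem}\label{thm:complete}
Let $\tau_0>0$. The root functions span a dense subspace of $\bbX$, and hence of $\bbL^1$. For finite $\alpha$ the same holds in every $\bbL^\pp$, $1\le\pp<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: the denominator.} Put
\[
Q(s)=\frac{\max(1,|e^{-s\tau_0}|)}{|1-e^{-s\tau_0}\rho(s)|},\qquad d(s)=\min\big(1,\ |\im s|,\ \inf_n|s-\lambda_n|\big).
\]
We claim that, for large $|s|$,
\begin{equation}\label{eq:Q}
Q(s)\le Ce^{2\ell\sqrt{|s|}}/d(s).
\end{equation}
Let $|\arg s|\le3\pi/4$. If $|\Theta(s)-2\pi in|\le1$ for an integer $n$, then $s\in U_n$, and $|\Theta(s)-2\pi in|\ge\frac{\tau_0}2|s-\lambda_n|$ by \eqref{eq:Theta}. So in all cases $\dist(\Theta(s),2\pi i\mathbb Z)\ge c\,d(s)$. Since $|\rho|\le1$, we get
\[
|1-e^{-\Theta}|\ge c\,d(s)\max(1,|e^{-\Theta}|)\ge c\,d(s)|\rho|\max(1,|e^{-s\tau_0}|),
\]
and \eqref{eq:Q} follows from Lemma~\ref{lem:asym}(c). In the other sector $Q=|\psi(\theta)|/|e^{s\tau_0}\Delta|$. By \eqref{eq:factor}, $Q\le2|\zeta|$ if $\alpha=H$, and otherwise
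\[
Q\le2\,\frac{|\chi(H)+\zeta\mathfrak m|}{|\mathfrak m-\varepsilon|}\le2|\zeta|+2\,\frac{|\chi(H)+\zeta\varepsilon|}{|\mathfrak m-\varepsilon|}.
\]
Now \eqref{eq:Q} follows from \eqref{eq:herglotz} and Lemma~\ref{lem:asym}(a).

\emph{Step 2: an entire function.} Let $\bff\in\bbX^*$ annihilate all root functions, and let $\bg$ be bounded with compact support. The principal parts of $\cR$ take values in the root spaces, so $F_\bg(s)=\langle\bff,\cR(s)\bg\rangle$ is entire.

Put $\kappa(s)=|s|/\dist(s,(-\infty,0])\ge1$. By the spectral theorem, $(1+s\cK)^{-1}$ has norm at most $2\kappa$ on $L^2_w$. By \eqref{eq:GK} and the symmetry of $G_s(v,u)/w(v)$, the integral $\int fG_s(\cdot,H)$ is the value at $H$ of $\cK(1+s\cK)^{-1}f$. Hence the three quantities
\[
\int fG_sg,\qquad \int fG_s(\cdot,H),\qquad \int\frac{\psi g}{\psi(\theta)}
\]
are $O(\kappa)$. Likewise $\rho=1-s\,(\cK(1+s\cK)^{-1}1)(H)=O(|s|\kappa)$ for large $|s|$. Every exponential in the brackets of \eqref{eq:resolvent} has modulus at most $\max(1,|e^{-s\tau_0}|)$. Therefore
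\begin{equation}\label{eq:F}
|F_\bg|\le C\kappa^2(1+|\rho|)(1+Q).
\end{equation}

\emph{Step 3: $F_\bg$ is constant.} Since $\kappa\le|s|/d$, \eqref{eq:Q} and \eqref{eq:F} give $|F_\bg(s)|\le Ce^{3\ell\sqrt{|s|}}d(s)^{-4}$ for large $|s|$. The points $\lambda_n$ are uniformly separated, so the integrals of $d^{-1/2}$ over discs of radius one are uniformly bounded. The mean value inequality for the subharmonic function $|F_\bg|^{1/8}$ now gives $|F_\bg(s)|\le Ce^{3\ell\sqrt{|s|}}$ on $\mathbb C$.

If $\re s$ is large, then $\kappa=1$, $|\rho|\le1/2$ and $Q\le2$. So $F_\bg$ is bounded on a vertical line. An entire function of order less than one that is bounded on a line is constant, by the Phragm\'en--Lindel\"of and Liouville theorems.

\emph{Step 4: conclusion.} For $\bg\in\bbD_0$, both $F_\bg$ and $F_{\cT\bg}$ are constant, and $sF_\bg=\langle\bff,\bg\rangle+F_{\cT\bg}$. Thus $F_\bg=0$. By density, $\bff$ annihilates the range of $\cR(1)$. This range contains $\bbD_0$, so $\bff=0$.

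For finite $\alpha$, $\cR(1)$ maps $\bbL^1$ boundedly onto a dense subspace of $\bbL^\pp$ and preserves the root spaces. This gives the last assertion.
\end{proof}

The same scheme covers neurons without refractoriness, including LIF neurons on the half-line. In that case the operator is a rank-one singular perturbation of a self-adjoint one, a class studied in \cite{BY}. For finite $\alpha$, compare \cite{Fal}.

\begin{proposition}
For $\tau_0=0$ the root functions also span a dense subspace of $\bbX$.
\end{proposition}

\begin{proof}
Drop the refractory component, and read $p^r(0)=p^r(\tau_0)$ as $\cS p(\theta)$. The proofs of Propositions~\ref{prop:resolvent} and~\ref{prop:char}, and Steps 2 and 4 above, are unchanged. It remains to show that $F_\bg$ is constant.

The function $F_\bg$ is a rational expression in $s$ and in functions $\int f_1\,[(1+s\cK)^{-1}f_2]\,w$ with $f_1,f_2\in L^2_w$. By polarization, each of these is a combination of functions whose imaginary part has constant sign on each of the half-planes $\pm\im s>0$. So, on each half-plane, $F_\bg$ is a quotient of bounded holomorphic functions. By Krein's theorem \cite[Lecture~16]{Lev}, an entire function with this property has exponential type. By \eqref{eq:F} and Lemma~\ref{lem:asym}(c), $F_\bg$ is bounded on $\Sigma$. The Phragm\'en--Lindel\"of theorem in the remaining sector, of opening $\pi/4$, shows that it is bounded, and hence constant.
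\end{proof}

\section{Spectral decomposition of the dynamics}\label{sec:expansion}

From now on $\tau_0>0$. The modal expansion of the solution with initial state $\bp$ is
\begin{equation}\label{eq:series}
\sum_{\lambda\in\sigma(\cT)}\cF(t)P_\lambda\bp .
\end{equation}
All but finitely many of its terms are $e^{\lambda t}P_\lambda\bp$. For a finite set $\Lambda\subset\sigma(\cT)$ we write $P_\Lambda=\sum_{\lambda\in\Lambda}P_\lambda$. A property is \emph{generic} in a Banach space if it holds on a dense $G_\delta$ set.

\begin{theorem}\label{thm:expansion}
The expansion \eqref{eq:series} has critical time $\tau_0$, in the following sense.
\begin{enumerate}
\item If $t>\tau_0$, then $\cF(t)=\sum_\lambda\cF(t)P_\lambda$ on $\bbX$, with unconditional convergence in operator norm.
\item Let $0\le t<\tau_0$, let $m\ge0$ be an integer, and let $\Lambda_1\subset\Lambda_2\subset\cdots$ be any finite sets with union $\sigma(\cT)$. Then $\sup_i\|\cF(t)P_{\Lambda_i}\bp\|_{\bbL^1}=\infty$ for generic $\bp$ in the domain of $\cT^m$, equipped with its graph norm.
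\item If $t=\tau_0$ and the eigenvalues are ordered by decreasing real part, the partial sums of \eqref{eq:series} are unbounded in $\bbL^1$ for generic $\bp\in\bbX$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:proj},
\[
\|e^{\lambda_nt}P_{\lambda_n}\|\asymp|n|^{-1/2}e^{-(t-\tau_0)|\re\lambda_n|},
\]
which is summable for $t>\tau_0$. By \eqref{eq:real}, the series over the real branch converges unconditionally in norm for every $t>0$. The sum of the whole series agrees with $\cF(t)$ on root functions. Both operators are continuous from $\bbX$ to $\bbL^1$, so they coincide by Theorem~\ref{thm:complete}. This proves part 1. For parts 2 and 3 one has to rule out cancellations between modes, which is done in Appendix~\ref{app:div}.
\end{proof}

\begin{corollary}\label{cor:nobasis}
Consider the space $\bbX$, or $\bbL^\pp$ with $\alpha$ finite and $1\le\pp<\infty$. No system obtained by choosing a basis of each root space is a Schauder basis, in any order, even with parentheses. Moreover, there is no sequence of circles $|s|=r_i\to\infty$ on which the resolvent is bounded by a fixed power of $|s|$.
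\end{corollary}

\begin{proof}
Each of these spaces contains $\bbD_\bbX$ and is contained in $\bbX$, with continuous embeddings. Applying the $P_\lambda$ to a convergent expansion of $\bp$ identifies its coefficients. As only finitely many eigenvalues are defective, the partial sums are eventually of the form $P_{\Lambda_i}\bp$, with $\Lambda_i$ independent of $\bp$. This contradicts part 2 of the theorem with $t=0$ and $m=1$.

By the resolvent identity, a polynomial bound in $\bbL^\pp$ implies one in $\bbX$. The integrals $\frac1{2\pi i}\oint_{|s|=r_i}(1-s)^{-m}\cR(s)\,ds$ would then be bounded for some $m$. Up to the fixed residue at $s=1$, they equal $P_{\Lambda_i}\cR(1)^m$ with $\Lambda_i=\{\lambda:|\lambda|<r_i\}$. This again contradicts part 2.
\end{proof}

\subsection{Recovering the initial density}

Although the series diverges at $t=0$, it can be summed by the Abel--Lidskii method \cite{Lid}. For $0<\beta\le1$ and $\delta>0$ consider
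\begin{equation}\label{eq:abel}
\cA_\delta=\sum_{\lambda\in\sigma(\cT)}e^{-\delta(-\cT)^\beta}P_\lambda .
\end{equation}
For simple $\lambda$ the term is $e^{-\delta(-\lambda)^\beta}P_\lambda$, with the principal power. A defective eigenvalue has $\re\lambda<0$, because $\cF$ is bounded, and its term is defined by the matrix functional calculus.

\begin{theorem}\label{thm:abel}
Let $1/2<\beta<1$. For every $\delta>0$ the series \eqref{eq:abel} converges unconditionally in $\mathfrak L(\bbX)$, and its sum is positive and preserves mass. For every $\bp\in\bbX$,
\[
\lim_{\delta\to0}\|\cA_\delta\bp-\bp\|_{\bbL^1}=0 .
\]
If instead $0<\beta\le1/2$ or $\beta=1$, the terms of \eqref{eq:abel} are unbounded for all small $\delta$.
\end{theorem}

\begin{proof}
For $\beta<1$, \eqref{eq:lambda} gives $\re(-\lambda_n)^\beta\sim\cos(\pi\beta/2)(2\pi|n|/\tau_0)^\beta$. By Proposition~\ref{prop:proj}, the series converges if $1/2<\beta<1$. The terms are unbounded for all $\delta$ if $\beta<1/2$, for $\delta<\ell$ if $\beta=1/2$, and for $\delta<\tau_0$ if $\beta=1$.

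To identify the sum we use Bochner subordination \cite[Section~IX.11]{Yos}. For $0<\beta<1$ there are probability measures $\eta_\delta$ on $[0,\infty)$, the one-sided stable laws, with $\int e^{st}\eta_\delta(dt)=e^{-\delta(-s)^\beta}$ for $\re s\le0$. They converge weakly to the point mass at $0$ as $\delta\to0$. The operators $\int\cF(t)\,\eta_\delta(dt)$ are therefore positive, preserve mass, and tend strongly to the identity on $\bbL^1$. They agree with $\cA_\delta$ on root functions, and hence on $\bbX$ by Theorem~\ref{thm:complete}.
\end{proof}

In particular, every $\bp\in\bbX$ is determined by its modal components $P_\lambda\bp$.

\subsection{Regularity of the semigroup}

\begin{theorem}\label{thm:gevrey}
If $0\le t<t'<\tau_0$, then $\|\cF(t)-\cF(t')\|_{\mathfrak L(\bbL^1)}=2$. On $(\tau_0,\infty)$ the map $t\mapsto\cF(t)\in\mathfrak L(\bbX)$ is smooth and takes values in the compact operators. For each $t>\tau_0$ there are $c,C>0$ such that
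\[
c^mm^{2m}\le\|\partial_t^m\cF(t)\|\le C^mm^{2m},\qquad m\ge1 .
\]
Thus the semigroup is not analytic, nor does it become analytic at any later time.
\end{theorem}

\begin{proof}
A smooth density supported in a small interval $(0,\epsilon)$ of the refractory compartment is simply translated until time $\tau_0-\epsilon$. For small $\epsilon$, its images at times $t$ and $t'$ have disjoint supports. This proves the first claim.

For $t>\tau_0$, compactness follows from Theorem~\ref{thm:expansion}. By Proposition~\ref{prop:proj} the series can be differentiated termwise, and locally uniformly in $t$,
\[
\|\partial_t^m\cF(t)\|\le C^m+C\sup_{x>0}x^{m+2}e^{-tx}+C\sum_{n\ge n_0}(Cn)^me^{-c(t-\tau_0)\sqrt n}\le C_1^mm^{2m}.
\]
On the other hand, $\lambda_n^me^{\lambda_nt}$ is an eigenvalue of $\partial_t^m\cF(t)$. Taking $n=n_0+m^2$ in \eqref{eq:lambda} gives the lower bound.
\end{proof}

\subsection{Firing rate and response to a step of current}

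For $\bp\in\bbD$, the firing rate $\nu(t)=N\cF(t)\bp$ is continuous, and $(\cF(t)\bp)^r(\tau)=\nu(t-\tau)$ for $\tau<\min(t,\tau_0)$. By density, this relation defines a locally integrable $\nu$ for every $\bp\in\bbL^1$. Unlike the density, $\nu$ can be expanded without any waiting time.

\begin{theorem}\label{thm:rate}
For every $\bp\in\bbX$, the firing rate has the continuous version
\begin{equation}\label{eq:rate}
\nu(t)=\sum_{\lambda\in\sigma(\cT)}N\cF(t)P_\lambda\bp,\qquad t>0,
\end{equation}
where the series converges absolutely and locally uniformly. Suppose in addition that $\bp\in\bbD_\bbX$ and that $\cT\bp$ is of class $L^\pp$ on $(v_*,\theta)$ and $(0,\tau_0)$ for some $\pp>1$. Then also $N\bp=\sum_\lambda NP_\lambda\bp$, with absolute convergence.
\end{theorem}

\begin{proof}
Convergence for $t>0$ follows from Proposition~\ref{prop:proj} and $\re\lambda_n\le-c\sqrt{|n|}$. The refractory component of the expansion in Theorem~\ref{thm:expansion}, at a time $t>\tau_0$, shows that the sum equals $\nu$ almost everywhere on $(t-\tau_0,t)$. These intervals cover $(0,\infty)$.

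Under the additional assumption, $NP_{\lambda_n}\bp=\lambda_n^{-1}NP_{\lambda_n}\cT\bp=O(|n|^{-1-1/(2\qq)})$. Together with \eqref{eq:real}, this makes \eqref{eq:rate} converge absolutely and uniformly on $[0,1]$, and we let $t\to0$.
\end{proof}

The divergence in Theorem~\ref{thm:expansion} occurs in the simplest experiment, in which a population at equilibrium receives a step in the mean current.

\begin{proposition}\label{prop:step}
Let $\alpha$ be finite, and let $\bp=(\tilde\phi,\tilde\nu)$ be the stationary probability density for a mean current $\tilde\mu\ne\mu$ and the same $D$. Then, as $n\to+\infty$,
\[
NP_{\lambda_n}\bp\sim\frac{(\mu-\tilde\mu)\,\tilde\nu}{\tau_0\sqrt D\,\lambda_n^{3/2}},\qquad \|\cF(t)P_{\lambda_n}\bp\|_{\bbL^1}\asymp n^{-2}e^{(\tau_0-t)|\re\lambda_n|}.
\]
So the terms of \eqref{eq:series} are unbounded for every $t<\tau_0$.
\end{proposition}

\begin{proof}
By \cite[Proposition~3.6]{FVM}, $\tilde\nu$ is a positive constant, and the flux $(A+\tilde\mu)\tilde\phi-D\tilde\phi'$ equals $\tilde\nu$ on $(H,\theta)$ and $0$ on $(\alpha,H)$. With $\psi=\psi(\cdot,\lambda_n)$, an integration by parts gives
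\[
\lambda_n\int\psi\tilde\phi=\tilde\nu\big(\psi(\theta)-\psi(H)\big)+(\mu-\tilde\mu)\int\psi'\tilde\phi .
\]
Since $\Delta(\lambda_n)=0$, the refractory part of $\lambda_n\langle\bpsi(\lambda_n),\bp\rangle$ is $\tilde\nu(\psi(H)-\psi(\theta))$. Hence
\[
\lambda_n\langle\bpsi_n,\bp\rangle=(\mu-\tilde\mu)\int\frac{\psi'\tilde\phi}{\psi(\theta)} .
\]
Near the threshold, $\tilde\phi(v)\sim\tilde\nu(\theta-v)/D$. By Lemma~\ref{lem:asym}(b,c), the last integral is asymptotic to $(\tilde\nu/D)\int_0^\infty kxe^{-kx}dx=\tilde\nu/\sqrt{D\lambda_n}$. We conclude by \eqref{eq:Pn} and Proposition~\ref{prop:proj}.
\end{proof}

\section{Discussion}

An absolute refractory period changes the spectral decomposition qualitatively, however short it is. It creates modes whose frequencies are asymptotically spaced by $2\pi/\tau_0$, and whose damping grows only as the square root of the frequency. Each mode stores the last $\tau_0$ units of its own firing history, during which its amplitude was larger by a factor of up to $e^{\tau_0|\re\lambda_n|}$. The decay of the mode takes exactly a time $\tau_0$ to compensate for this factor. This accounts for the critical time of the expansion and for the absence of a basis. It also explains why the firing rate, which reads the refractory density only at $\tau=0$, is not affected.

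Of the two questions raised in \cite{FVM}, completeness therefore has a positive answer and analyticity a negative one when $\tau_0>0$. Both answers extend to the half-line under \eqref{eq:conf}.

Our results concern the operator at fixed input. The last part of Theorem~\ref{thm:rate} can nevertheless be applied at each instant to a solution with time-dependent or recurrent input, provided the solution has the stated regularity. It then shows that the firing rate is the sum of the instantaneous modal rates, as assumed in \cite{KMS,MDG}. We have not proved that finite truncations of the coupled equations for the modal amplitudes converge, and our constants are not uniform as $\tau_0\to0$.

\appendix

\section{Fundamental solutions and resolvent}\label{app:fund}

\paragraph{Boundary terms at $\alpha$.}
Let $h_1,h_2$ be admissible, and put $V(v)=\int_\alpha^vw$. Since $Dwh_i'=\int_\alpha^v(\cL^*h_i)w$, we have $|wh_i'|\le CV^{1/2}$ near $\alpha$. The function $(|h_1|^2+|h_2|^2)w$ is integrable near $\alpha$, while $w/V$ is not. So $V(|h_1|^2+|h_2|^2)\to0$ along some sequence tending to $\alpha$, and along it $|wh_i'h_j|\to0$ for all $i,j$. Thus $\alpha$ contributes nothing to Green's identities.

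For $\alpha=-\infty$ and $\bp\in\bbD_\bbX$, the function $p/w$ is admissible, which justifies \eqref{eq:green}. For finite $\alpha$, \eqref{eq:green} follows directly from $\psi'(\alpha)=0$ and the boundary conditions.

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
For two admissible solutions, $w(h_1'h_2-h_1h_2')$ is constant and tends to zero along a sequence. So they are proportional.

The poles of $(1+s\cK)^{-1}$ are simple and negative. Let $a(s)$ be a real entire function with simple zeros exactly at these poles, and put $\psi=a(s)(1+s\cK)^{-1}1$. This is entire with values in $L^2_w$. The identity $\psi=a-s\cK\psi$ shows that $\psi$ is an admissible solution, that it is entire with values in $C^1[v_*,\theta]$, and that $\psi(\theta,s)=a(s)$.

At a zero $s_0$ of $a$, $\psi$ is a nonzero multiple of the orthogonal projection of $1$ onto $\ker(1+s_0\cK)$. A nonzero $e$ in this kernel is an admissible solution with $e(\theta)=0$, so $s_0\int ew=Dw(\theta)e'(\theta)\neq0$. Hence $\psi(\cdot,s_0)\ne0$. Finally, \eqref{eq:energy} follows by integrating $(Dw\psi')'=sw\psi$ against $1$ and $\overline\psi$.
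\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resolvent}]
By \eqref{eq:wronskian}, the flux of $G_s(\cdot,u)$ jumps by $1$ at $u$. It vanishes at $\alpha$ and equals $\psi(u)/\psi(\theta)$ at $\theta$. For compactly supported $h$, both sides of \eqref{eq:GK}, divided by $w$, are admissible solutions of $(s-\cL^*)y=h$ with $y(\theta)=0$. They coincide because $\psi(\theta,s)\ne0$. The general case follows by continuity at each fixed $v$.

The operator $G_s$ is compact on the first component of $\bbX$. For $g$ supported in $(\alpha,v_*)$ this follows from \eqref{eq:GK}. For $g$ supported in $[v_*,\theta]$ it follows from the norm continuity of $u\mapsto G_s(\cdot,u)$ on that interval. The function $p^r$ in \eqref{eq:resolvent} satisfies $(s+\partial_\tau)p^r=g^r$ and
\[
p^r(0)=\int\frac{\psi g}{\psi(\theta)}+\rho\,p^r(\tau_0)=\cS p(\theta).
\]
So \eqref{eq:resolvent} solves $(s-\cT)\bp=\bg$. It defines a compact operator on $\bbX$, since apart from $G_s$ it involves only Volterra and finite-rank operators.

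Now let $s>0$. By \eqref{eq:energy}, $\psi/\psi(\theta)$ is positive and strictly increasing. Hence $0<\rho<1$ and $\Delta(s)\ne0$. Integrating the equation for $\chi$ from $\theta$ gives $\chi\ge0$ and $-Dw\chi'\ge1$. Thus $G_s\ge0$, and the balance of fluxes gives
\[
s\int_\alpha^\theta G_s(v,u)\,dv=1-\frac{\psi(u)}{\psi(\theta)} .
\]
For every $g\in L^1$, this identity shows that $G_sg$ is integrable and has zero flux at $\alpha$. So \eqref{eq:resolvent} is a positive right inverse of $s-\cT$ on all of $\bbL^1$.

If $\bp\in\bbD$ and $(s-\cT)\bp=0$, then $p-p^r(\tau_0)G_s(\cdot,H)$ is a multiple of $w\chi$ with zero flux at $\alpha$, so it vanishes. Then $p^r(0)=\rho e^{-s\tau_0}p^r(0)$, and $\bp=0$. Hence \eqref{eq:resolvent} is the resolvent, both in $\bbL^1$ and in $\bbX$. Integrating the equation shows that the positive operator $s(s-\cT)^{-1}$ preserves mass, so it is a contraction on $\bbL^1$. The Hille--Yosida theorem completes the proof.
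\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
We use a standard diagonalization, with an approximation step because $b$ is only continuous. For a solution $h$, put $y_\pm=\sqrt w\,(h\pm h'/k)$. Then $y=(y_+,y_-)^{\mathsf T}$ satisfies
\[
y'=(k\sigma_3+q\sigma_1)y,\qquad q=\frac b{2D},\qquad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Given $\epsilon>0$, choose $q_1\in C^1[v_*,\theta]$ with $\|q-q_1\|_{L^1}\le\epsilon$. Put $X=-\frac12q_1\sigma_3\sigma_1$ and $y=(I+X/k)z$. Since $\sigma_3X-X\sigma_3=-q_1\sigma_1$, we obtain $z'=(k\sigma_3+E)z$ with
\[
E=(I+X/k)^{-1}\big[(q-q_1)\sigma_1+(q\sigma_1X-X')/k\big].
\]
Thus $\|E\|_{L^1}\le3\epsilon$ for large $|k|$. By Gronwall's inequality,
\[
|z(v)-e^{k\sigma_3(v-u)}z(u)|\le(e^{3\epsilon}-1)e^{|v-u|\re k}|z(u)| .
\]
As $\epsilon$ is arbitrary, we have, uniformly in $h$, $u$, $v$ and $\arg s$,
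\begin{equation}\label{eq:transfer}
y_\pm(v)=e^{\pm k(v-u)}y_\pm(u)+o(1)\,e^{|v-u|\re k}|y(u)|,\qquad |s|\to\infty .
\end{equation}
This proves (a).

Now take $h=\psi$ and $s\in\Sigma$, where $\re k\ge c|k|$. By \eqref{eq:energy},
\begin{equation}\label{eq:cone}
|y_+(v)|^2-|y_-(v)|^2=4w(v)\re\big(\overline\psi\psi'/k\big)(v)\ge4\re k\int_\alpha^v|\psi|^2w .
\end{equation}
So $|y_-|\le|y_+|$ everywhere, and \eqref{eq:transfer} with $u=v_*$ gives
\[
y_+(v)=y_+(v_*)e^{k(v-v_*)}(1+o(1)),\qquad |y_-(v)/y_+(v)|\le e^{-2(v-v_*)\re k}+o(1).
\]
Since $2\sqrt w\,\psi=y_++y_-$ and $2\sqrt w\,\psi'/k=y_+-y_-$, the pointwise statements in (b) and (c) follow. The integral bound in (b) follows from \eqref{eq:cone} at $v_*$. If $\alpha<H$, then $H>v_*$, and the formula for $\rho$ is the case $v=H$. If $\alpha=H$, then $y_-(H)=y_+(H)$, which produces the extra factor $2$.
\end{proof}

\section{Further details on the real branch}\label{app:real}

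We have no information on the spacing of the $\xi_j$ when $\alpha=-\infty$. Instead, we show that the eigenfunctions are almost orthogonal.

\begin{proof}[Proof of Proposition~\ref{prop:proj}, part 2]
We keep the notation of the proof of Theorem~\ref{thm:spectrum}. Discarding finitely many $j$ does not affect \eqref{eq:real}. Let $e_j$ be the real multiple of $\psi(\cdot,\xi_j)$ with $\int_\alpha^He_j^2w=1$, chosen with either sign. Put $I_j=\int_\alpha^He_jw$ and $J_j=(Dwe_j')(H)$. Then
\[
J_j=\xi_jI_j,\qquad I_j^2\le W,\qquad e_j(H)=\varepsilon(\xi_j)J_j .
\]
For $i\ne j$, Green's identity gives $(\xi_i-\xi_j)\int_\alpha^He_ie_jw=J_iJ_j\big(\varepsilon(\xi_j)-\varepsilon(\xi_i)\big)$. Since $x^2\varepsilon'(x)\to0$ as $x\to-\infty$, the mean value theorem in the variable $1/x$ yields
\[
\Big|\int_\alpha^He_ie_jw\Big|=|I_iI_j|\,\frac{|\varepsilon(\xi_i)-\varepsilon(\xi_j)|}{|1/\xi_i-1/\xi_j|}\le\frac{|I_iI_j|}{2W}.
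\]
Hence, for finite sums,
\begin{equation}\label{eq:gram}
\int_\alpha^H\Big|\sum x_je_j\Big|^2w\le\sum|x_j|^2+\frac1{2W}\Big(\sum|x_jI_j|\Big)^2 .
\end{equation}
Take $x_j=I_j$ on a finite set of indices, and let $S=\sum I_j^2=\int_\alpha^H(\sum I_je_j)w$. The Cauchy--Schwarz inequality and \eqref{eq:gram} give $S^2\le WS+S^2/2$. Therefore $\sum_jI_j^2\le2W$, and the right side of \eqref{eq:gram} is at most $2\sum|x_j|^2$. By duality, $\sum_j|\int_\alpha^He_jhw|^2\le2\int_\alpha^H|h|^2w$ for all $h$.

Put $\nu_j=J_je^{\xi_j\tau_0}/(1-e^{\xi_j\tau_0}\zeta(\xi_j))$. Let $\hat\bphi_j$ equal $we_j$ on $(\alpha,H)$, $\nu_jw\chi(\cdot,\xi_j)$ on $(H,\theta)$, and $\nu_je^{-\xi_j\tau}$ on $(0,\tau_0)$. The two conditions at $H$ read $\nu_j\chi(H)=e_j(H)$ and $\nu_j\zeta+J_j=\nu_je^{-\xi_j\tau_0}$, and both hold. So $\hat\bphi_j$ is an eigenfunction, with $N\hat\bphi_j=\nu_j$. The adjoint eigenfunction is $\hat\bpsi_j=(e_j,e_j(\theta)e^{\xi_j\tau})$.

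At $s=\xi_j$ we have $\re k=0$. Lemma~\ref{lem:asym}(a) with $u=H$ shows that $\hat\bphi_j$ and $\hat\bpsi_j$ are bounded by $C|J_j|=C|\xi_jI_j|$ on $[v_*,\theta]$ and on $(0,\tau_0)$, and that
\[
\langle\hat\bpsi_j,\hat\bphi_j\rangle=1+\nu_j\int_H^\theta e_j\chi w+\tau_0\nu_je_j(\theta)=1+O(J_j^2e^{\xi_j\tau_0})\to1 .
\]
We use $\sum I_j^2\le2W$ on these bounded intervals, and the almost orthogonality of the $e_j$ on $(\alpha,v_*)$. This gives
\[
\Big\|\sum x_j\hat\bphi_j\Big\|_\bbX^2\le C\sum\xi_j^2|x_j|^2,\qquad \sum\xi_j^{-2}|\langle\hat\bpsi_j,\bg\rangle|^2\le C\|\bg\|_\bbX^2 .
\]
Since $P_{\xi_j}\bg=\hat\bphi_j\langle\hat\bpsi_j,\bg\rangle/\langle\hat\bpsi_j,\hat\bphi_j\rangle$, the first bound in \eqref{eq:real} follows. The second follows from the Cauchy--Schwarz inequality, because $\sum\xi_j^2\nu_j^2\le C\sum I_j^2<\infty$.
\end{proof}

\section{Further details on divergence}\label{app:div}

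\begin{proof}[Proof of Theorem~\ref{thm:expansion}, parts 2 and 3]
By the Banach--Steinhaus theorem, it suffices to show that the operators $\cF(t)P_\Lambda\cR(1)^m:\bbX\to\bbL^1$ are not uniformly bounded along the given sets $\Lambda$. Suppose that they are. Since $\cF$ is a contraction semigroup on $\bbL^1$, in part 2 we may increase $t$ slightly and assume $t>0$.

By \eqref{eq:real}, the real branch then gives a uniformly bounded contribution. So do the finitely many eigenvalues outside the two branches. By \eqref{eq:Pn}, the remaining operator sends $(0,g^r)$ to a state with refractory component
\[
\int_0^{\tau_0}K_\Lambda(t+z-\tau)g^r(z)\,dz,\qquad K_\Lambda(x)=\sum_{\lambda_n\in\Lambda}\frac{c_n}{(1-\lambda_n)^m}e^{\lambda_nx}.
\]
Letting $g^r$ concentrate at $z=0$, we obtain
\begin{equation}\label{eq:Kbound}
\sup_\Lambda\int_{t-\tau_0}^t|K_\Lambda(x)|\,dx<\infty .
\end{equation}
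We show that this is impossible.

\emph{Part 2.} We look at the sum from its highest mode. This is in the spirit of the right limits used to prove natural boundary theorems for power series \cite{BS}. Let $M=M_i$ be an index of largest modulus with $\lambda_M\in\Lambda_i$. Passing to a subsequence, and conjugating $K_{\Lambda_i}$ if necessary, we may assume $M\to+\infty$. On the interval $\Omega=(t-\tau_0,0)$ consider
\[
u_i(x)=\tau_0(1-\lambda_M)^me^{-\lambda_Mx}K_{\Lambda_i}(x).
\]
There $|e^{-\lambda_Mx}|\le e^{-c\sqrt M|x|}$. So, by \eqref{eq:Kbound}, $u_i\to0$ in the sense of distributions on $\Omega$. On the other hand,
\[
u_i(x)=\sum_{j\ge0:\ \lambda_{M-j}\in\Lambda_i}\tau_0c_{M-j}\Big(\frac{1-\lambda_M}{1-\lambda_{M-j}}\Big)^me^{(\lambda_{M-j}-\lambda_M)x}.
\]
In this sum the coefficients are $O((1+j)^m)$, uniformly in $i$. By Theorem~\ref{thm:spectrum} and $|M-j|\le M$, the exponents satisfy
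\[
\re(\lambda_{M-j}-\lambda_M)\ge0,\qquad |\lambda_{M-j}-\lambda_M|\ge cj .
\]
Integrating by parts $m+2$ times, we see that the $j$th term, tested against a function in $C_c^\infty(\Omega)$, is $O((1+j)^{-2})$, uniformly in $i$.

For fixed $j$, the coefficient tends to $1$ and $\lambda_{M-j}-\lambda_M\to-2\pi ij/\tau_0$. Along a diagonal subsequence, the indicator of $\lambda_{M-j}\in\Lambda_i$ converges to some $\epsilon_j\in\{0,1\}$ for each $j$, and $\epsilon_0=1$. By dominated convergence,
\[
\sum_{j\ge0}\epsilon_je^{-2\pi ijx/\tau_0}=0\quad\text{as a distribution on }\Omega .
\]
Convolve this series with a smooth function of integral one and small support. The result is an absolutely convergent power series in $e^{-2\pi ix/\tau_0}$, with constant term $1$, that vanishes on an arc of the unit circle. By Schwarz reflection and the identity theorem it vanishes identically, a contradiction.

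\emph{Part 3.} Here $t=\tau_0$ and $m=0$. Take $\Lambda=\{\lambda:\re\lambda\ge\re\lambda_M\}$, which contains $\lambda_n$ exactly for $n_0\le|n|\le M$. With $\omega=\im\lambda_M$,
\[
\int_0^{\tau_0}K_\Lambda(x)e^{-i\omega x}dx=\sum_{n_0\le|n|\le M}\frac{c_n\big(1-e^{(\lambda_n-i\omega)\tau_0}\big)}{i\omega-\lambda_n}.
\]
The terms with $n\le M/2$ are $O(1/M)$, so they contribute $O(1)$. For $n=M-j$ with $0\le j<M/2$, the numerators tend to $1/\tau_0$ uniformly, and by \eqref{eq:lambda},
\[
\re(i\omega-\lambda_n)\asymp\sqrt M,\qquad \im(i\omega-\lambda_n)\asymp j .
\]
Over this range, $\sum|i\omega-\lambda_n|^{-1}=O(\log M)$. Replacing the numerators by $1/\tau_0$ therefore costs $o(\log M)$. Finally,
\[
-\im\sum_{M/2<n\le M}\frac1{i\omega-\lambda_n}\ge c\sum_{0\le j<M/2}\frac j{M+j^2}\ge c'\log M .
\]
So $\int_0^{\tau_0}|K_\Lambda|\ge c\log M$ for large $M$, which contradicts \eqref{eq:Kbound}.
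\end{proof}

\end{document}
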